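\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\vp}{\varphi}

\title{The Regular Polygon Solves Wasserstein Archetypal Analysis for the Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein archetypal analysis (WAA) describes a probability measure by the convex polytope with $k$ vertices whose uniform measure is nearest to it in the $2$-Wasserstein metric. When they introduced the method, Craig, Osting, Wang, and Xu conjectured that its solution for the uniform measure on a disk is a regular $k$-gon.

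We prove this conjecture for every $k\geq3$ and show that the solution is unique up to rotation. It follows that the entropy regularized problem has only regular solutions, for all values of its parameters. It also follows that the regular $k$-gon is the closest to a disk among convex $k$-gons with the area of that disk. The proof transplants the Brenier potential of the regular polygon to a competing polygon. It relies on a bound for the dual transport problem that is local in the angular variable, and on maximum principles for the Brenier map.
\end{abstract}
\maketitle

\section{Introduction}

Archetypal analysis, due to Cutler and Breiman \cite{CB}, represents a data distribution $\mu$ by a convex polytope, whose vertices serve as extreme examples of the data. Craig, Osting, Wang, and Xu \cite{COWX} proposed to select this polytope by optimal transport. In the plane, their problem is
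\begin{equation}\label{WAA}\tag{WAA}
\min_{\Omega\in S_k}W_2(\mu,1_\Omega/|\Omega|),
\end{equation}
where $S_k$ is the set of compact convex polygons with nonempty interior and at most $k$ vertices. The analogous problem over all convex sets had been studied in \cite{CMR,BH}.

A basic test of such a method is its output on the uniform measure on a disk. Classical archetypal analysis returns an inscribed regular $k$-gon \cite[Proposition 3.1]{OWXZ}. On the basis of computations for $3\le k\le10$, Craig et al.\ conjectured that the solution of \eqref{WAA} is also a regular $k$-gon \cite[Sections 6.1 and 7]{COWX}. They also asked when solutions are unique up to the symmetries of $\mu$.

\subsection{Main results}
From now on, $D$ is the closed unit disk and $\mu=1_D/\pi$. We write
\[
W(\Omega)=W_2(\mu,1_\Omega/|\Omega|),\qquad M(\Omega)=\frac1{|\Omega|}\int_\Omega|x|^2dx,\qquad C(\Omega)=\max\E[X\cdot Y],
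\]
where the maximum is over couplings of $X\sim\mu$ and $Y\sim1_\Omega/|\Omega|$. Thus $W^2=\frac12+M-2C$. Our first result proves the conjecture, together with uniqueness.

\begin{theorem}[Optimality of the regular polygon]\label{t:main}
Let $k\ge3$, let $P$ be a regular $k$-gon centered at the origin, and put $t_*=C(P)/M(P)$. The solutions of \eqref{WAA} are exactly the rotations of $t_*P$ about the origin. Equivalently,
\begin{equation}\label{e:main}
\frac{C(\Omega)}{\sqrt{M(\Omega)}}\le\frac{C(P)}{\sqrt{M(P)}}\qquad\text{for all }\Omega\in S_k,
\end{equation}
with equality if and only if $\Omega$ is a regular $k$-gon centered at the origin.
\end{theorem}

Craig et al.\ also consider a regularized problem, which adds to $W(\Omega)$ a multiple of the R\'enyi entropy $\mathcal U_m(\Omega)=|\Omega|^{1-m}/(m-1)$, with $\mathcal U_1(\Omega)=-\log|\Omega|$. Theorem \ref{t:main} determines the shape of its solutions as well, and it gives a polygonal isoperimetric inequality for $W_2$.

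\begin{theorem}[Regularized problem and prescribed area]\label{t:area}
Let $k\geq3$.
\begin{enumerate}[(i)]
\item For all $\varepsilon>0$ and $m\geq1$, every minimizer of $W+\varepsilon\,\mathcal U_m$ over $S_k$ is a regular $k$-gon centered at the origin.
\item For every $A\geq|t_*P|$, and in particular for $A=\pi$, the minimizers of $W$ over $\{\Omega\in S_k:|\Omega|=A\}$ are exactly the centered regular $k$-gons of area $A$.
\end{enumerate}
\end{theorem}

These statements belong to the family of polygonal extremal problems of P\'olya and Szeg\H o. Solynin and Zalgaller \cite{SZ} solved the problem for logarithmic capacity. For the first Dirichlet eigenvalue, Cheng, Gui, Hu, and Li \cite{CGHL} treated convex polygons with many sides. The eigenvalue and torsion problems were then settled for all $k$; see Wang \cite{Wang} and the proofs of Bogosel, Bucur, and Fragal\`a and of Li discussed in \cite[Section 1.1]{Wang}. These proofs cut the polygon into cells and bound each cell separately. Cutting a transport problem into cells restricts the couplings, so it bounds $W_2$ from above, whereas we need a bound from below. Moreover, for nonlocal energies the regular polygon need not be optimal, as Bogosel, Bucur, and Fragal\`a \cite{BBF} showed for the Riesz inequality. The same is true here if only radial symmetry of the data is assumed.

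\begin{remark}[Other radial measures]\label{r:radial}
Replace $\mu$ by the measure with mass $1-\epsilon$ at the origin and mass $\epsilon$ spread uniformly on the unit circle. As $\epsilon\to0$, the quotient $C(\Omega)/\epsilon$ tends to the mean of the support function of $\Omega$, which is $\operatorname{Per}(\Omega)/2\pi$. Since $\operatorname{Per}^2/M$ equals $108$ for the equilateral triangle and $96$ for the square, no square solves \eqref{WAA} for $k=4$ and small $\epsilon$.
\end{remark}

Our proof builds a dual potential for a competitor $\Omega$ from the Brenier potential $\psi$ of $P$. On the ray of angle $\theta$ we use the restriction of $\psi$ to the ray of angle $\sigma(\theta)$, where $\sigma$ is a folding of the circle adapted to $\Omega$. This is in the spirit of Dubinin's dissymmetrization \cite{Dub}. We then add an explicit correction that accounts for the mismatch between the two boundaries. Lemma \ref{l:dual} bounds the resulting dual value by an integral in $\theta$. We know no formula for $\psi$, but three monotonicity properties (Proposition \ref{p:map}) and the Euler--Lagrange equations of that integral suffice to control every term in which it appears. What remains are two elementary inequalities for polygons. The constants are sufficient for every $k$, and no numerical solution of a transport problem is used.

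Section \ref{s:prelim} gives a priori bounds on minimizers, and Section \ref{s:map} studies $\psi$. Section \ref{s:comp} carries out the comparison, and Section \ref{s:proof} proves the theorems. We close in Section \ref{s:disc} with open questions.

\section{Preliminaries}\label{s:prelim}

Fix $k\geq3$, write $e_\theta=(\cos\theta,\sin\theta)$, and put
\[
\alpha=\frac\pi k,\qquad\tau=\tan\alpha,\qquad R=\sec\alpha,\qquad a=\sqrt{\alpha/\tau}<1,\qquad\nu=\frac a{a+1-\cos\alpha}.
\]
We normalize $P$ to have the side $\{1\}\times[-\tau,\tau]$. It then has inradius $1$, circumradius $R$, area $\pi/a^2$, and $M(P)=\frac12(1+\tau^2/3)$. For any $\Omega$ we have $\inf_{t>0}W(t\Omega)^2=\frac12-C(\Omega)^2/M(\Omega)$, which shows that the two forms of Theorem \ref{t:main} are equivalent. We set
\[
\omega=W(t_*P),\qquad\kappa(\Omega)=2\pi M(\Omega)/|\Omega|.
\]
The quantity $\kappa$ is invariant under dilations, and $\kappa\geq1$ by comparison with a centered disk.

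We use the following theorem of Kannan, Lov\'asz, and Simonovits \cite[Theorem 4.1]{KLS}. If the uniform measure on a planar convex body $\Omega$ has mean zero and its covariance has eigenvalues $s_1^2\le s_2^2$, then
\begin{equation}\label{e:KLS}
\sqrt2\,s_1D\subseteq\Omega\subseteq2\sqrt2\,s_2D.
\end{equation}
We also need a standard bound for the area of a Wulff shape.

\begin{lemma}\label{l:wulff}
If $f$ is positive, Lipschitz, and $2\pi$-periodic, then $Z=\{y:y\cdot e_\theta\le f(\theta)\text{ for all }\theta\}$ has area at least $\frac12\int_0^{2\pi}(f^2-f'^2)$. Equality holds if $f$ is a support function.
\end{lemma}

\begin{proof}
Let $B(f_1,f_2)=\frac12\int(f_1f_2-f_1'f_2')$, and let $g$ be the support function of $Z$, so that $B(g,g)=|Z|>0$. The measure $g+g''$ is concentrated on $\{f=g\}$ \cite[Lemma 7.5.1]{Sch}, so $B(f-g,g)=0$. By Wirtinger's inequality, $B$ is not positive definite on any two dimensional space. Hence $B(f-g,f-g)\le0$ and $B(f,f)\le|Z|$.
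\end{proof}

\begin{lemma}\label{l:omega}
We have $\omega\le0.18$ for $k=3$, $\omega\le0.0851$ for $k=4$, and $\omega\le0.16\,\alpha^2$ for $k\geq5$.
\end{lemma}

\begin{proof}
The map $t(1,y)\mapsto te_{\alpha y/\tau}$, extended by symmetry, sends $1_P/|P|$ to $\mu$. It gives $C(P)\geq\tau\sin\alpha/(2\alpha^2)$, so
\[
1-2\omega^2\geq\frac{\sin^4\alpha}{\alpha^4(1-\frac23\sin^2\alpha)}.
\]
The right side exceeds $0.9354$ for $k=3$ and $0.98553$ for $k=4$. For $k\geq5$, put $x=\alpha^2\le0.395$. Taylor expansion gives $\sin^2\alpha\geq x-x^2/3$ and $\sin^4\alpha/\alpha^4\geq1-\frac23x+\frac15x^2-\frac{34}{945}x^3$. Since $1-\frac23\sin^2\alpha\geq0.769$, we get $2\omega^2\le(\frac1{45}x^2+\frac{34}{945}x^3)/0.769\le0.048x^2$.
\end{proof}

\begin{lemma}[A priori bounds]\label{l:apriori}
Problem \eqref{WAA} has a solution. Every solution $\Omega$ has centroid $0$, area at most $\pi$, and covariance eigenvalues in $[\frac14-\omega^2,\frac14]$. If $k\geq4$, then $0.69D\subseteq\Omega$ and
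\begin{equation}\label{e:kappa}
\kappa(\Omega)\le1+2\omega+\tfrac43\omega^2.
\end{equation}
\end{lemma}

\begin{proof}
In each direction, the mean and standard deviation of $1_\Omega/|\Omega|$ differ from $0$ and $\frac12$ by at most $W(\Omega)$. Since $\omega<\frac12$, existence follows from \eqref{e:KLS} and Blaschke's selection theorem; see also \cite[Theorem 1.1]{COWX}.

Let $\Omega$ be a solution, $W=W(\Omega)\le\omega$, and $(X,Y)$ an optimal coupling. As $S_k$ is invariant under affine bijections, $\E Y=0$ and $\E[(X-Y)Y^T]=0$. Hence
\[
\E[YY^T]=\tfrac14I-\E[(X-Y)(X-Y)^T],\qquad\E[X\cdot(X-Y)]=W^2.
\]
This gives the eigenvalue bounds. With $\ell=\pi/|\Omega|$, it also gives $\kappa=\ell(1-2W^2)$, so $\ell\geq1$ and $\ell\geq\kappa+2W^2$.

Let $k\geq4$. By \eqref{e:KLS}, $bD\subseteq\Omega\subseteq\sqrt2D$, where $b^2=\frac12-2\omega^2\geq1/2.06$. In particular $b>0.69$. Let $r(\theta)$ be the radial function of $\Omega$, let $Q\le2.06$ be the mean of $r^{-2}$, and let $j$ be half the square of the gauge of $\Omega$. Then $\E j(X)=Q/4$, $\E j(Y)=1/4$, $x\cdot\nabla j=2j$, and $|\nabla j|^2\le2j/b^2$. Thus
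\[
\E|\nabla j(X)-X|^2\le\tfrac12Q(b^{-2}-2)+\tfrac12\le\tfrac9{16},
\]
and convexity of $j$ yields $Q-1\le4\,\E[\nabla j(X)\cdot(X-Y)]\le3W+4W^2$. On the other hand, $\ell r^2$ has mean $1$ and mean square $\kappa$. Averaging $r^{-2}=2\ell-\ell^2r^2+(1-\ell r^2)^2/r^2$ and using $r^2\le2$, we find
\[
Q\geq\ell+\tfrac12(\kappa-1)\geq1+\tfrac32(\kappa-1)+2W^2.
\]
The two bounds on $Q$ imply \eqref{e:kappa}.
\end{proof}

\section{The optimal map for the regular polygon}\label{s:map}

Let $T=\nabla\psi$ be the Brenier map from $1_P/|P|$ to $\mu$, with $\psi(0)=0$. By Caffarelli's theorems for constant densities on bounded convex domains \cite{Caf1,Caf2}, $T$ is a homeomorphism from $P$ onto $D$ and is smooth in the interior, where $\det D^2\psi=a^2$. By uniqueness, $T$ commutes with the symmetries of $P$. By monotonicity, it preserves each side of every axis of symmetry. So it maps the triangle
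\[
\triangle=\{x:0\le x_2\le\tau x_1,\ x_1\le1\}
\]
onto the sector $\{te_s:0\le t\le1,\ 0\le s\le\alpha\}$. We call the side $x_2=\tau x_1$ of $\triangle$ its diagonal.

\begin{proposition}[Monotonicity of the optimal map]\label{p:map}
On $\triangle$ we have
\[
\text{\rm(i)}\ \ x_1T_2\le x_2T_1,\qquad\text{\rm(ii)}\ \ T\cdot x\le|x|^2,\qquad\text{\rm(iii)}\ \ T_2(1,y)\le\nu y\ \text{ for }0\le y\le\tau.
\]
\end{proposition}

\begin{proof}
We use the classical linearization of the planar Monge--Amp\`ere equation by a partial Legendre transform; cf.\ \cite{Jor}. Take $(\xi,p)=(ax_1,T_2)$ as coordinates, and put $\eta=ax_2$. Then
\[
\partial_\xi T_1=a/\psi_{22}=\partial_p\eta,\qquad\partial_pT_1=\psi_{12}/\psi_{22}=-\partial_\xi\eta,
\]
so $T_1+i\eta$ is a holomorphic function of $\xi+ip$. The image of $\triangle$ is a Jordan domain. It is bounded by a base on $p=0$, a right edge $\{a\}\times[0,\sin\alpha]$, and the image of the diagonal. On the right edge $T_1=\sqrt{1-p^2}$. By Schwarz reflection, $T_1+i\eta$ extends across the open right edge, and there $\partial_\xi\eta=p/\sqrt{1-p^2}$.

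(i) Let $H=\frac12[(T_1+i\eta)^2-(\xi+ip)^2]$. Then
\[
\operatorname{Re}H=\tfrac12(|T|^2-a^2|x|^2),\qquad\operatorname{Im}H=a(x_2T_1-x_1T_2).
\]
The imaginary part vanishes on the base and the diagonal. On the right edge, $\partial_\xi\operatorname{Im}H=-\partial_p\operatorname{Re}H=\eta\,\partial_p\eta\geq0$. The maximum principle and Hopf's lemma give $\operatorname{Im}H\geq0$.

(ii) As we follow the diagonal away from the origin, the domain lies on the right. By (i) and the Cauchy--Riemann equations, $\operatorname{Re}H$ is nonincreasing along it. So $|T|\le a|x|$ on the diagonal. The harmonic function $x_1-T_1$ is therefore nonnegative on the boundary of the union of the domain with its reflection in the base. Hence $T_1\le x_1$, and then $T_2\le x_2$ by (i).

(iii) The function $V=\eta-p(1+\xi-\cos\alpha)$ is harmonic, vanishes on the base, and has $\partial_\xi V\geq0$ on the right edge. On the diagonal, $\eta=\tau\xi$ and $p\le\min(\eta,\sin\alpha)$. So there $V\geq\eta-p\geq0$ if $\xi\le\cos\alpha$, and otherwise
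\[
V\geq\tau\xi-\sin\alpha\,(1+\xi-\cos\alpha)=(\tau-\sin\alpha)(\xi-\cos\alpha)\geq0.
\]
Thus $V\geq0$ everywhere. On the right edge, this is (iii).
\end{proof}

Let $\psi^*$ be the Legendre transform of $\psi$, restricted to $D$. Extend $\psi$ to $\R^2$ by $\psi(x)=\max_{y\in D}(x\cdot y-\psi^*(y))$. Since $\psi^*$ is strictly convex, $\psi$ is $C^1$. Every $x\notin P$ has the form $x'+tT(x')$ with $x'\in\partial P$ and $t>0$, and then $\nabla\psi(x)=T(x')$. Hence (i) and (ii) hold for $\nabla\psi$ on the whole cone over $\triangle$, and $|\partial_s\psi(te_s)|\le R$. We write $\psi_r$ for the radial derivative, and $\psi_0(t)$, $1\le t\le R$, for the value of $\psi$ at the points of $\partial P$ of modulus $t$.

Define the Legendre transform along rays,
\[
u(h,s)=\sup_{t\geq0}\big(th-\psi(te_s)\big)=\min\{\psi^*(y):y\in D,\ y\cdot e_s=h\},\qquad0\le h\le1.
\]
For $0<h<1$, the supremum is attained at a unique point $t=v(h,s)$, where $\psi_r=h$. Thus $u$ is $C^1$ on $(0,1)\times\R$, with
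\[
u_h=v\geq h,\qquad u_s=qv,\qquad|u_s|\le R.
\]
Here $-q(h,s)$ is the angular component of $\nabla\psi(ve_s)$. We have $0\le q\le1$ for $s\in[0,\alpha]$, and $q=0$ for $s\in\{0,\alpha\}$.

The next lemma turns the dual transport problem into a one dimensional variational problem. Put $\Pi(r,v)=\int_0^r(t-v)_+\,t\,dt$.

\begin{lemma}[Local dual bound]\label{l:dual}
Let $\Omega\in S_k$ have area $|P|$, contain $0$ in its interior, and have radial function $r(\theta)$. Let $\sigma$ and $\beta>0$ be continuous and piecewise $C^1$, with $e_\sigma$ and $\beta$ $2\pi$-periodic. Set $U(h,\theta)=u(h,\sigma(\theta))+\frac12(\beta(\theta)-1)h^2$. Then
\[
|P|\,C(\Omega)\le\int_0^{2\pi}\cL\,d\theta,\qquad\cL=\int_0^1\Big[\Pi(r,U_h)+\frac1{a^2}\Big(hU+\frac{U_\theta^2}{2U_h}\Big)\Big]dh.
\]
Equality holds for $\Omega=P$, $\sigma(\theta)=\theta$, and $\beta=1$.
\end{lemma}

\begin{proof}
Note that $U(0,\theta)=0$ and $U_h\geq\beta h$. Define
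\[
\Psi(te_\theta)=\int_0^1(t-U_h(h,\theta))_+\,dh,\qquad\Phi(y)=\sup_\theta U((y\cdot e_\theta)_+,\theta),\quad y\in D.
\]
Since $\Psi(te_\theta)+U(h,\theta)\geq th$, we have $\Psi(x)+\Phi(y)\geq x\cdot y$. Therefore $|P|C(\Omega)\le\int_\Omega\Psi+a^{-2}\int_D\Phi$, and the first integral equals $\iint\Pi(r,U_h)\,dh\,d\theta$.

For $t>0$, let $f_t(\theta)=\max\{h\le1:U(h,\theta)\le t\}$. This function is positive, and it is Lipschitz because $U_\theta$ is bounded and $U_h\geq\beta h$. Almost everywhere, $f_t'=-U_\theta/U_h$ on $\{f_t<1\}$ and $f_t'=0$ elsewhere. The set $\{\Phi\le t\}$ is the Wulff shape of $f_t$. By Lemma \ref{l:wulff} and the substitution $t=U(h,\theta)$,
\[
\int_D\Phi\le\frac12\int_0^\infty\!\!\int_0^{2\pi}(1-f_t^2+f_t'^2)\,d\theta\,dt=\frac12\int_0^{2\pi}\!\!\int_0^1\Big[(1-h^2)U_h+\frac{U_\theta^2}{U_h}\Big]dh\,d\theta.
\]
An integration by parts in $h$ gives the inequality. If $U=u$, then $\Psi=\psi$, $\Phi=\psi^*$, and $f_t$ is the support function of $\{\psi^*\le t\}$. This gives the equality case.
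\end{proof}

We now expand $\cL$. For $s\in[0,\alpha]$, define the continuous functions
\begin{align*}
G(s)&=\int_0^1\big[\Pi(\sec s,v)+a^{-2}hu\big]dh,\qquad K(s)=\frac1{a^2}\int_0^1q^2v\,dh,\qquad J(s)=\frac1{2a^2}\int_0^1qh^2dh,\\
N(s)&=\frac1{2a^2}\Big(\frac14-\int_0^1q^2h\,dh\Big)-\frac12\int_0^{\sec s}\psi_r(te_s)^2\,t\,dt.
\end{align*}
The functions $K$ and $J$ are nonnegative and vanish at $0$ and $\alpha$. Also $N(0)\geq0$, since $\psi_r(te_0)\le t$ and $a<1$.

Consider an angle at which $\sigma\in[0,\alpha]$, and either $|\sigma'|=1$ or $\sigma\in\{0,\alpha\}$. Put $\rho=\sec\sigma$ and $E=(r^2-\rho^2)/2$. Then
\begin{equation}\label{e:expand}
\cL=G(\sigma)+\tfrac12K(\sigma)+E\psi_0(\rho)+(\beta-1)N(\sigma)+\beta'\sigma'J(\sigma)+\cR+\cR^*,
\end{equation}
where, with $r_\xi^2=\rho^2+2\xi E$ and $v_\xi=v+\xi(\beta-1)h$,
\begin{align}
\cR&=\int_0^1\!\!\int_0^1(1-\xi)\,1_{\{v_\xi<r_\xi\}}\Big(\frac{E^2}{r_\xi}-2E(\beta-1)h+v_\xi(\beta-1)^2h^2\Big)dh\,d\xi,\label{e:R}\\
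\cR^*&=\frac1{2a^2}\int_0^1\frac{\big(\frac12\beta'h^2-\sigma'q(\beta-1)h\big)^2}{U_h}\,dh.\label{e:Rstar}
\end{align}
To see this, apply Taylor's formula to $\Pi$ as a function of $(r^2/2,v)$. Its partial derivatives are $(r-v)_+$ and $-\frac12(r^2-v^2)_+$, and
\[
\int_0^1(\rho-v)_+dh=\psi_0(\rho),\qquad\int_0^1h(\rho^2-v^2)_+dh=\int_0^\rho\psi_r(te_\sigma)^2\,t\,dt.
\]
For the last term of $\cL$, use $U_\theta^2/U_h=2\sigma'qU_\theta-q^2U_h+(U_\theta-\sigma'qU_h)^2/U_h$.

\begin{lemma}[Stationarity]\label{l:EL}
On $[0,\alpha]$, the function $G(s)-\frac12K(s)-\int_1^{\sec s}\psi_0(t)\,t\,dt$ is constant, and $J'=N$. Moreover,
\begin{equation}\label{e:q}
\int_0^\alpha\!\!\int_0^1q^2h\,dh\,ds\le\frac{\alpha\omega^2}2.
\end{equation}
\end{lemma}

\begin{proof}
Take $\Omega=P$. By Lemma \ref{l:dual}, $\int\cL$ is smallest at $\sigma=\theta$, $\beta=1$. Let $\phi\in C_c^\infty(0,\alpha)$. If $\beta=1$ and $\sigma$ is the inverse of $s\mapsto s+\epsilon\phi(s)$, the angles in $(0,\alpha)$ contribute
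\[
\int_0^\alpha\Big[\Big(G(s)+\int_{\sec s}^{\sec(s+\epsilon\phi)}\psi(te_s)\,t\,dt\Big)(1+\epsilon\phi')+\frac{K(s)}{2(1+\epsilon\phi')}\Big]ds.
\]
The derivative at $\epsilon=0$ vanishes, which is the first claim. If $\sigma=\theta$ and $\beta=1+\epsilon\phi$, then $\cR$ and $\cR^*$ are $O(\epsilon^2)$. So \eqref{e:expand} gives $\int(N\phi+J\phi')=0$, that is, $J'=N$.

In particular $\int_0^\alpha N=0$. Since $a^2\int_\triangle|T|^2=\alpha/4$, the left side of \eqref{e:q} equals $a^2\int_\triangle(|T|^2-\psi_r^2)$. This is at most $a^2\int_\triangle|T-t_*x|^2=\alpha\omega^2/2$.
\end{proof}

\section{Comparison with the regular polygon}\label{s:comp}

In this section, $\Omega\in S_k$ has area $|P|$, contains $0$ in its interior, and has radial function $r(\theta)$.

The \emph{foot} of a line is its point nearest to the origin. A line at distance $b<R$ has the equation $r=b\sec\vp$, where $\vp$ is the angle from the foot. It leaves the disk $RD$ at $\vp=w_b:=\arccos(b/R)$. Along it,
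\begin{equation}\label{e:time}
\frac{d\vp}{dr}=\frac b{r\sqrt{r^2-b^2}},\qquad\text{which increases with }b.
\end{equation}
Consequently, if $f$ is continuous on $[0,R]$ and $\{f\geq0\}=[r_-,R]$, then
\begin{equation}\label{e:plus}
\int_0^{w_b}f_+(b\sec\vp)\,d\vp\le\int_0^{w_{b'}}f(b'\sec\vp)\,d\vp,\qquad b'=\max(b,r_-).
\end{equation}
Let $S(r)=\arccos(1/r)$ for $1\le r\le R$, and $S(r)=0$ for $r\le1$. By \eqref{e:time}, along a line we have $dS/d\vp\le1$ if $b\geq1$, while $dS/d\vp\geq1$ if $b\le1<r$. Finally, put $\sigma_b(\vp)=(\alpha-w_b+|\vp|)_+$.

\subsection{The folding map}
An \emph{edge} of $\Omega$ is the intersection of a side with $RD$, provided it has positive length. It is \emph{outer} if its line has $b\geq1$, and \emph{inner} otherwise. Cut in two each inner edge that has its foot in its relative interior. A \emph{descent} is a maximal chain of the resulting inner segments along which $r$ is strictly decreasing.

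By convexity, no vertex is a local minimum of $r$, and whenever $r$ decreases through a vertex, $b$ drops and $|\vp|$ jumps up. So a descent consists of $n\geq0$ whole edges, followed by one part of a cut edge that ends at its foot. We call outer edges and descents \emph{pieces}, and give them \emph{weights} $2$ and $2n+1$, respectively. The weights sum to at most $2k$, and $r\geq R$ outside the pieces.

Define $\sigma(\theta)$ as follows.
\begin{itemize}
\item Outside the pieces, $\sigma=\alpha$.
\item On an outer edge with endpoints $r_je_{\theta_j}$, $j=1,2$, let $\sigma=\max_j\big(S(r_j)-|\theta-\theta_j|\big)$.
\item On a descent starting at $r_1e_{\theta_1}$, let $\sigma=\big(S(r_1)-|\theta-\theta_1|\big)_+$.
\end{itemize}
The bounds on $dS/d\vp$, and the upward jumps of $|\vp|$, give
\begin{equation}\label{e:order}
\begin{aligned}
&|\vp|\le\sigma_b(\vp)\le\sigma\le S(r)&&\text{on outer edges},\\
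&S(r)\le\sigma\le|\vp|&&\text{on descents},\\
&\sigma\le\sigma_b(\vp)&&\text{on descents with }n=0.
\end{aligned}
\end{equation}
In particular, $\sigma=S(r)$ at both ends of each piece. So $\sigma$ is continuous, with values in $[0,\alpha]$.

A \emph{ramp} is a descent, or one of the two parts of an outer edge on which $\sigma$ is monotone. There are at most $2k$ ramps. On each, $\sigma$ decreases at unit speed from the starting point until the ramp ends or $\sigma$ reaches $0$. We measure the mismatch between the boundaries of $\Omega$ and $P$ by
\[
z=\min(r,R)\cos\sigma,\qquad l=\log z,\qquad\cE=\int_0^{2\pi}l'^2\,d\theta.
\]
We have $z=1$ outside the pieces and at the start of each ramp on which $\sigma\not\equiv0$. By \eqref{e:order}, $b\le z\le1$ on descents. On an outer edge,
\begin{equation}\label{e:z}
1\le z\le b\cos(\alpha-w_b)=\frac{1+\tau\tan w_b}{1+\tan^2w_b}\le\frac{1+R}2.
\end{equation}

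\subsection{Two inequalities for polygons}
For $s_0\in(0,\alpha)$, put $r_0=\sec s_0$, $\eta=\tan s_0/\tau$, and
\[
F_{s_0}(r,s)=\eta(R^2-r^2)+1_{\{s<s_0\}}(r^2-r_0^2),\qquad F^*_{s_0}=\int_0^\alpha F_{s_0}(\sec s,s)\,ds.
\]
The boundary values of $\psi$ will enter the comparison only through a positive mixture of these functions.

\begin{lemma}\label{l:step}
If $\frac R{\sqrt5}D\subseteq\Omega$, then $\int_0^{2\pi}F_{s_0}(r,\sigma)\,d\theta\le2kF_{s_0}^*$ for every $s_0\in(0,\alpha)$.
\end{lemma}

\begin{proof}
We drop the index $s_0$. For fixed $r\le R$, $F(r,s)$ does not decrease as $s$ moves away from $S(r)$. Its least value is
\[
F_0(r)=\eta(R^2-r^2)-(r_0^2-r^2)_+.
\]
This function increases on $[0,1]$. It is nonnegative on $[1,R]$, since it is concave in $r^2$ and nonnegative at both ends. Thus $F^*\geq0$. Since $F(r,\sigma)\le0$ outside the pieces, it suffices to bound the integral over each piece by $F^*$ times its weight.

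\emph{Step 1: half of a full chord.} Let $b\geq R/\sqrt5$ and $w=w_b$, so that $\tan w\le2$. We claim that
\begin{equation}\label{e:chord}
I(w):=\int_0^wF(b\sec\vp,\sigma_b(\vp))\,d\vp\le I(\alpha)=F^*.
\end{equation}
With $\vp_0=(w-\alpha+s_0)_+$ and $b=R\cos w$, we have
\[
I(w)=\eta R^2(w-\sin w\cos w)+b^2\tan\vp_0-r_0^2\vp_0.
\]
Where $\vp_0=0$, we have $w<\alpha$ and $I'\geq0$. Where $\vp_0>0$,
\begin{align*}
I'(w)&=R^2\sin^2(\alpha-s_0)(\tan^2\vp_0-\tan^2s_0)-2(1-\eta)R^2(\sin^2w-\sin^2\alpha)\\
&=b(1-\eta)\sin(w-\alpha)\big[\tau(\tan w-\tan\vp_0)(\tan\vp_0+\tan s_0)-2(\tan w+\tau)\big].
\end{align*}
The first term in the bracket is at most $\tau(\tan w+\tau)^2/4$. Since $\tau(\tan w+\tau)\le\sqrt3(2+\sqrt3)<8$, the bracket is negative. This proves \eqref{e:chord}. By \eqref{e:plus}, it follows that the integral of $(F_0)_+$ over any segment of a descent is at most $F^*$.

\emph{Step 2: outer edges, and descents with $n=0$.} By \eqref{e:order}, on these pieces $F(r,\sigma)\le F(r,\sigma_b)$. Also $F\geq0$ for $1\le r\le R$. So \eqref{e:chord} gives the bound $2F^*$ for an outer edge, and the bound $F^*$ for a descent starting at radius $r_1\geq1$. If $r_1<1$, dilate the descent by $1/r_1$. This keeps $\sigma=0$ and increases $F=F_0$.

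\emph{Step 3: descents with $n\geq1$.} If $S(r_1)\le s_0$, then $F=F_0$ on the descent, and the integral is at most $(n+1)F^*$. Otherwise, let $Q$ be the point of the descent where $\sigma=s_0$, and let $\Lambda$ be the line through $Q$ and the starting point. By convexity, the normal of $\Lambda$ lies between the normals of the first and last segments. Hence the direction of its foot lies within the descent, at an angle greater than $S(r_1)$ from the start. This foot is beyond $Q$, so it is not interior to $\Omega$, and $\Lambda$ has distance in $[R/\sqrt5,1)$.

Step 2 therefore applies to the segment of $\Lambda$ from the starting point to the foot, with the same function $\sigma$. Before $Q$, the descent is at least as far from the origin as $\Lambda$, and $F$ decreases in $r$. After $Q$, it is at most as far, and $F$ increases in $r$. So these angles contribute at most $F^*$. On the remaining angles $\sigma=0$ and $r\le1$, so $F=F_0$, and they contribute at most $(n+1)F^*$. Finally, $n+2\le2n+1$.
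\end{proof}

The second inequality bounds $\cE$ by the excess moment of inertia
\[
\cD=4|P|\,\big(M(\Omega)-M(P)\big).
\]
Define
\[
c(r)=\tfrac49\tau^4-\big(r^2-1-\tfrac13\tau^2\big)^2=(R^2-r^2)\big(r^2-1+\tfrac13\tau^2\big),\qquad c^*=\int_0^\alpha c(\sec s)\,ds.
\]
The function $c$ increases on $[0,1]$, is positive on $[1,R)$, and is negative beyond $R$. Because $|\Omega|=|P|$,
\begin{equation}\label{e:D}
\cD=2kc^*-\int_0^{2\pi}c(r)\,d\theta.
\end{equation}
Set $\Delta(b,w)=c^*-\int_0^wc(b\sec\vp)\,d\vp$. Differentiation in $b$ gives
\begin{equation}\label{e:Delta}
\Delta(b,w_b)=\frac83\int_1^b\sqrt{R^2-t^2}\,(t^2-1)\,dt,
\end{equation}
which is positive unless $b=1$.

These formulas contain the classical moment inequality for polygons \cite{FT}:
\begin{equation}\label{e:FT}
\cD\geq0,\qquad\text{with equality only if $\Omega$ is a rotation of $P$.}
\end{equation}
Indeed, by \eqref{e:plus} and \eqref{e:Delta}, each edge contributes at most $2c^*$ to the integral in \eqref{e:D}. Equality requires $k$ edges, each a full chord of $RD$ at distance $1$. We need a quantitative form of \eqref{e:FT}, which rests on the following estimate.

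\begin{lemma}\label{l:half}
Let $1\le b\sec w\le R$, and put
\[
X=\sqrt{b^2\sec^2w-1},\qquad Y=\tan w,\qquad L=2|\log b|=\Big|\int_X^Y\frac{2\xi\,d\xi}{1+\xi^2}\Big|.
\]
If $k\geq4$ and $b\geq0.69$, then $\frac12|X-Y|L\le1.8\,\tau^{-2}\Delta(b,w)$. Moreover, $c^*\geq\frac29\tau^5$ for $k\geq4$.
\end{lemma}

\begin{proof}
Here $X\le\tau\le1$. Substitute $t=e^{\pm y/2}$ in \eqref{e:Delta}, with the sign of $b-1$, and use $2\sinh(y/2)\geq y$. This gives
\begin{equation}\label{e:Delta1}
\Delta(b,w)\geq\Delta(b,w_b)\geq\frac43\int_0^L\sqrt{R^2-e^{\pm y}}\;e^{\pm y}\,y\,dy.
\end{equation}

\emph{Case 1: $b\geq1$.} Then $Y\le X$. By concavity, $R^2-e^y\geq\tau^2(1-y/L)$, so $\Delta(b,w)\geq\frac{16}{45}\tau L^2$. Next, minimizing over $b$ shows that
\[
\int_0^w\big(b^2\sec^2\vp-1-\tfrac13\tau^2\big)^2d\vp\geq m(w):=\big(1+\tfrac13\tau^2\big)^2\Big(w-\frac{3Y}{3+Y^2}\Big),
\]
with equality at $(b,w)=(1,\alpha)$. Since $m'(w)=\frac49(3+\tau^2)^2Y^4/(3+Y^2)^2$, we obtain
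\[
\Delta(b,w)\geq\int_w^\alpha\big(\tfrac49\tau^4-m'\big)=\frac43\int_Y^\tau\frac{(\tau^2-\xi^2)(3\tau^2+3\xi^2+2\tau^2\xi^2)}{(3+\xi^2)^2(1+\xi^2)}\,d\xi\geq\frac29\tau^3(\tau-Y)^2.
\]
In the last step we used $\tau^2+\xi^2\geq\tau^2(1+\xi^2)$ and $\tau+\xi\geq\tau(1+\xi^2/3)^2$. The choice $w=0$ gives the bound on $c^*$. The geometric mean of the two lower bounds is at least $0.281\,\tau^2(X-Y)L$, which suffices.

\emph{Case 2: $b<1$.} Then $X\le Y\le2$ and $L\le0.743$. For $y\le L$ we have $R^2-e^{-y}\geq\tau^2(2-e^{-y})\geq\tau^2e^{y/2}$. By \eqref{e:Delta1} and Jensen's inequality,
\[
\Delta(b,w_b)\geq\tfrac23\tau L^2e^{-L/2}\geq0.46\,\tau L^2.
\]
So the claim holds whenever $Y-X\le\frac54L/\tau$. This is the case if $X\geq\tau/2$, because $2\xi/(1+\xi^2)\geq\frac45\tau$ on $[\tau/2,2]$. It is also the case if $L\geq\tau^2$, because the identity $Y^2=X^2+(e^L-1)(1+X^2)$ gives
\[
Y-X\le\sqrt{e^L-1}\le\sqrt{3L/2}.
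\]

Finally, let $X<\tau/2$ and $L<\tau^2$. Parametrize the part of the line with $w\le\vp\le w_b$ by $r^2=1+\xi^2$. There $\tan^2\vp\le\tau^2+3L\le4\tau^2$, so
\[
\Delta(b,w)-\Delta(b,w_b)\geq\int_{\tau/2}^\tau\frac{(\tau^2-\xi^2)(\xi^2+\tau^2/3)\,\xi}{(1+\xi^2)\tan\vp}\,d\xi\geq\frac{15}{512}\tau^5.
\]
With $x=\sqrt L/\tau$, it remains to check that $0.613x^3\le0.828x^4+0.052$. This holds because $0.613x^3-0.828x^4\le0.027$ for all $x$.
\end{proof}

\begin{proposition}[Stability of the moment inequality]\label{p:stab}
If $k\geq4$ and $0.69D\subseteq\Omega$, then $\cE\le1.8\,\tau^{-2}\cD$.
\end{proposition}

\begin{proof}
Call the weight of a piece times $c^*$, minus the integral of $c(r)$ over it, the \emph{deficit} of the piece. By \eqref{e:D}, the deficits sum to at most $\cD$. So it suffices to bound $\int l'^2$ over each piece by $1.8\tau^{-2}$ times its deficit. As before, we may assume that descents start at a radius $r_1\geq1$, since dilation up to $r_1=1$ preserves $l'$ and increases $c(r)$.

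First consider a ramp that lies on a single line, starts at $\vp=w\geq0$, and runs in the direction of decreasing $\vp$. On it, $|l'|=|\tan\vp-\tan\sigma|$. By \eqref{e:order}, this is largest at the start, where it equals $|X-Y|$. Also, $l$ is monotone, starts at $0$, and satisfies $|l|\le L/2$. Hence
\begin{equation}\label{e:ramp}
\int l'^2\,d\theta\le\tfrac12|X-Y|L.
\end{equation}
This bound holds for $k=3$ too. Together with Lemma \ref{l:half}, it settles descents with $n=0$ and outer edges that contain their foot.

Suppose an outer edge does not contain its foot, and let $\vp=w$ at its far endpoint. Its deficit is at least $\Delta(b,w)+c^*$. The ramp from the far endpoint obeys \eqref{e:ramp}. On the other ramp, with $y=\tan w_b$, we have $|l'|=\tan\vp+\tan\sigma\le y+\tau$. There $l$ is monotone, and $0\le l\le y(\tau-y)$ by \eqref{e:z}. So this ramp contributes at most $y(\tau^2-y^2)\le0.4\tau^3\le1.8\tau^{-2}c^*$.

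Finally, consider a descent with $n\geq1$, and let $b$ be the distance of its last line. Then $l$ decreases from $0$ to $\log b$. By \eqref{e:order}, $|l'|\le\sqrt{r^2/b^2-1}-\tan S(r)$. The maximum of the right side over $[b,r_1]$ is attained at some $r=b\sec w\in[1,r_1]$, so \eqref{e:ramp} holds with this pair $(b,w)$. By \eqref{e:plus} and \eqref{e:Delta}, each of the $n+1$ segments contributes at most $c^*$ to $\int c_+(r)$. By \eqref{e:time}, $\int c_-(r)\geq\int_0^wc_-(b\sec\vp)\,d\vp$. As $n+1\le2n$, the deficit is at least $\Delta(b,w)$, and Lemma \ref{l:half} applies.
\end{proof}

\subsection{The comparison}
We now combine the folding map with Lemma \ref{l:dual}.

\begin{proposition}\label{p:comp}
Suppose that $\frac R{\sqrt5}D\subseteq\Omega$ and $0.69\le z\le1.21$. Let $0<\gamma\le0.26$ satisfy $z^\gamma\le1.03$ and
\begin{equation}\label{e:gamma}
1-2\gamma+\tfrac74\gamma^2\le\nu.
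\end{equation}
Then, with $\Theta=1.03^2(1+2\sqrt2\,\alpha\omega)^2$,
\[
8|P|\,\big(C(\Omega)-C(P)\big)\le\nu\,\cD+\frac{\gamma^2\Theta}{a^2}\,\cE.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{l:dual} with the folding map $\sigma$ and with $\beta=z^{2\gamma}$. We estimate the terms of \eqref{e:expand}.

\emph{Step 1: $\cR\le\nu E^2/2$.} If $r\geq R$, then $\beta=1$ and $\cR\le E^2/(2R)$. Proposition \ref{p:map}(iii) at $y=\tau$ gives $1/R\le\nu$.

Let $r<R$, so that $z=r/\rho$. We may assume $z\ne1$. Put $\beta_\xi=1+\xi(\beta-1)$. If $v_\xi<r_\xi$, then $h<r_\xi/\beta_\xi$, and the expression in large parentheses in \eqref{e:R} is at most $(E-r_\xi(\beta-1)h)^2/r_\xi$. Integrating over $0\le h\le r_\xi/\beta_\xi$ gives
\[
\cR\le E^2\int_0^1\frac{1-\xi}{\beta_\xi}\Big[\Big(1-\frac{x_\xi}2\Big)^2+\frac{x_\xi^2}{12}\Big]d\xi,\qquad x_\xi=\frac{2(\beta-1)}{z^2-1}\cdot\frac{1+\xi(z^2-1)}{\beta_\xi}.
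\]
Now $E^2(1-x_\xi/2)^2/\beta_\xi$ is the second derivative of $\xi\mapsto r_\xi^4/(8\beta_\xi)$. So the first term contributes
\[
\frac{\rho^4(z^2-\beta)^2}{8\beta}=\frac{\rho^4z^2}2\sinh^2\big((1-\gamma)l\big)\le(1-\gamma)^2\frac{E^2}2.
\]
For the second term, we claim that $0\le x_\xi/\sqrt{\beta_\xi}\le3\gamma$. If $z>1$, this quantity is at most $2\gamma z^2\le3\gamma$. If $z<1$, then $(\beta-1)/(z^2-1)\le\gamma\log(z^2)/(z^2-1)\le1.42\gamma$. Hence $\beta_\xi^{3/2}\geq1+\frac32\xi(\beta-1)\geq1+\xi(z^2-1)$, and the claim follows. So the second term contributes at most $\frac34\gamma^2E^2/2$, and we conclude by \eqref{e:gamma}.

\emph{Step 2: $\int\cR^*\le\gamma^2\Theta\,\cE/(8a^2)$.} Outside the ramps, $\cR^*=0$. We have $U_h\geq\beta h$ and
\[
|\beta'|/\sqrt\beta=2\gamma z^\gamma|l'|\le2.06\,\gamma|l'|,\qquad|\beta-1|/\sqrt\beta=2\sinh(\gamma|l|)\le2.06\,\gamma|l|.
\]
Let $I$ be a ramp. Where $\sigma=0$ we have $q=0$. The rest of $I$ has length at most $\alpha$ and starts with $l=0$, so there $|l|\le\sqrt\alpha\,\|l'\|_{L^2(I)}$. By \eqref{e:Rstar}, Minkowski's inequality for the measure $h\,dh\,d\theta$, and \eqref{e:q},
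\[
\Big(\int_I\cR^*\Big)^{1/2}\le\frac{2.06\,\gamma}{\sqrt2\,a}\Big(\frac14+\frac{\alpha\omega}{\sqrt2}\Big)\|l'\|_{L^2(I)}.
\]
Square this and sum over the ramps.

\emph{Step 3: $\int[(\beta-1)N(\sigma)+\beta'\sigma'J(\sigma)]\le0$.} The integrand vanishes outside the ramps. Where $\sigma=0$, it equals $(\beta-1)N(0)\le0$. On the rest of a ramp, Lemma \ref{l:EL} shows that it is the derivative of $(\beta-1)\sigma'J(\sigma)$. Since $\beta=1$ at the start, its integral there is the value of $-(\beta-1)J(\sigma)$ at the other end. This is zero on a descent, because $J(0)=0$. It is nonpositive on an outer edge, because $\beta\geq1$ and $J\geq0$.

\emph{Step 4: the remaining terms.} By Proposition \ref{p:map}(iii), $g(s)=\frac\nu2\sec^2s-\psi_0(\sec s)$ is continuous and nondecreasing on $[0,\alpha]$. For a constant $c_1$, we can write
\[
g(s)=c_1+\int_0^\alpha\Big(\frac{\tan s_0}\tau-1_{\{s<s_0\}}\Big)dg(s_0).
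\]
Inserting this and using Lemma \ref{l:EL}, we find constants $c_0,c_2$ with
\begin{align*}
G(\sigma)+\tfrac12K(\sigma)+E\psi_0(\rho)+\tfrac\nu2E^2
&=c_0+K(\sigma)+\int_1^\rho\psi_0(t)\,t\,dt+E\psi_0(\rho)+\tfrac\nu2E^2\\
&=c_2-\tfrac12c_1r^2+\tfrac\nu8r^4+K(\sigma)+\tfrac12\int_0^\alpha F_{s_0}(r,\sigma)\,dg(s_0).
\end{align*}
By Steps 1--3, the integral of this expression over $\theta$ is at least $|P|C(\Omega)-\gamma^2\Theta\cE/(8a^2)$. By the equality case of Lemma \ref{l:dual}, $|P|C(P)$ is $2k$ times its integral along $(r,\sigma)=(\sec s,s)$, $0\le s\le\alpha$.

Subtract the second quantity from the first. The terms in $c_1$ and $c_2$ cancel, as $|\Omega|=|P|$. The terms in $r^4$ give $\nu\cD/8$. The terms in $K$ give a nonpositive difference, since $K\geq0$, $K(0)=K(\alpha)=0$, and there are at most $2k$ ramps. So do the terms in $F_{s_0}$, by Lemma \ref{l:step}.
\end{proof}

\section{Optimality of the regular polygon}\label{s:proof}

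\begin{proof}[Proof of Theorem \ref{t:main}]
Take any solution of \eqref{WAA}, and let $\Omega$ be its dilate of area $|P|$. By Lemma \ref{l:apriori}, the dilation factor is at least $1$. By \eqref{e:FT}, it suffices to show that $\cD=0$, since $t_*P$ is the unique best dilate of $P$.

We have $M=\kappa/(2a^2)$ for both $\Omega$ and $P$. By optimality,
\[
C(\Omega)-C(P)\geq\sqrt{\tfrac12-\omega^2}\,\Big(\sqrt{M(\Omega)}-\sqrt{M(P)}\Big)=\frac{a\lambda\,\cD}{8|P|},\qquad\lambda:=\frac{2\sqrt{1-2\omega^2}}{\sqrt{\kappa(\Omega)}+\sqrt{\kappa(P)}}.
\]
Suppose that Proposition \ref{p:comp} applies and that $\cE\le\Gamma\cD$. Then $\cD=0$ as soon as
\begin{equation}\label{e:final}
\frac\nu a+\frac{\gamma^2\Theta\,\Gamma}{a^3}<\lambda.
\end{equation}

For $k\geq4$, Lemma \ref{l:apriori} gives $\frac R{\sqrt5}D\subseteq0.69D\subseteq\Omega$. Hence $0.69\le z\le1.21$ by \eqref{e:z}, and $z^\gamma\le1.03$ whenever $\gamma\le0.142$. Proposition \ref{p:stab} allows $\Gamma=1.8/\tau^2$. It remains to check \eqref{e:gamma} and \eqref{e:final}, using Lemma \ref{l:omega} and \eqref{e:kappa}.

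\emph{The case $k\geq5$.} Put $x=\alpha^2\le0.395$ and $\gamma=x/4$. The function $1-a^2=1-\alpha\cot\alpha$ has a power series in $x$ with positive coefficients, so $(1-a^2)/x$ is largest at $k=5$. This gives $a^2\geq0.8648$ and $1-a\le0.1775x$. Also $1-\cos\alpha\geq x/2-x^2/24\geq0.4835x$. Hence
\[
\frac\nu a\le\frac1{1+0.306x}\le1-0.27x,\qquad\nu=1-(1-\cos\alpha)\frac\nu a\geq1-\frac x2+0.135x^2.
\]
The second bound implies \eqref{e:gamma}. From $\omega\le0.16x$ we get $\Theta\le1.32$. Since $\tau^2=x/a^4$, the left side of \eqref{e:final} is at most
\[
1-0.27x+\tfrac{1.8}{16}\cdot1.32\,x\le1-0.12x.
\]
On the other side, $\sqrt{\kappa(\Omega)}\le1+\omega+\omega^2/6\le1+0.162x$. Also $\kappa(P)=a^2+x/(3a^2)\le1+0.053x$, because $a^2\le1-x/3$. Finally, $\sqrt{1-2\omega^2}\geq1-0.011x$. Thus $\lambda\geq1-0.11x$, and \eqref{e:final} holds.

\emph{The case $k=4$.} Here $a=\sqrt\pi/2$ and $0.7515<\nu<0.7517$, so $\gamma=0.142$ satisfies \eqref{e:gamma}. We have $\Theta\le1.51$, and the left side of \eqref{e:final} is at most $0.849+0.079=0.928$. Since $\kappa(\Omega)\le1.18$ and $\kappa(P)=\pi/3$, we have $\lambda>0.94$.

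\emph{The case $k=3$.} Now $\Omega=AP$ for a matrix $A$ with singular values $e^{\pm\delta}$, $\delta\geq0$. By Lemma \ref{l:apriori}, $e^{4\delta}\le1/(1-4\omega^2)$, so $\delta\le0.035$. Put $\chi=\cosh2\delta$. Then $M(P)=1$, $M(\Omega)=\chi$, and $\cD=12\sqrt3(\chi-1)$.

The distances $b_i\in[e^{-\delta},e^\delta]$ of the three sides satisfy $b_i^{-2}=\chi+\sinh2\delta\cos\phi_i$, for three equally spaced angles $\phi_i$. With $L_i=2|\log b_i|\le b_i|b_i^{-2}-1|$, we obtain
\[
\sum_iL_i^2\le e^{2\delta}\cdot\tfrac32(\chi-1)(3\chi-1)\le3.24(\chi-1).
\]
The vertices have modulus in $[2e^{-\delta},2e^\delta]$, and each side has length at least $2\sqrt3e^{-\delta}>2e^\delta$. So each side has its foot in its relative interior. Hence \eqref{e:ramp} applies to every ramp, with $X,Y\in[1,2]$ and therefore $|X-Y|\le\frac54L_i$. This gives $\cE\le\frac54\sum_iL_i^2\le0.2\,\cD$.

Since $e^{-\delta}\le z\le e^\delta$ and $\nu>0.608$, Proposition \ref{p:comp} applies with $\gamma=0.26$. We have $\Theta\le2.5$ and $a^3>0.47$, so the left side of \eqref{e:final} is at most $0.783+0.072=0.855$. Since $\kappa(P)\le\kappa(\Omega)=2a^2\chi\le1.213$, we have $\lambda>0.87$. This completes the proof.
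\end{proof}

\begin{proof}[Proof of Theorem \ref{t:area}]
Let $\Omega\in S_k$ be other than a centered regular $k$-gon. Moving the centroid to the origin does not increase $M$, so \eqref{e:FT} gives $\kappa(\Omega)\geq\kappa(P)$.

For (i), choose $t$ with $M(tP)=M(\Omega)$. Then $W(tP)<W(\Omega)$ by \eqref{e:main}, and $|tP|\geq|\Omega|$. Since $\mathcal U_m$ decreases with the area, $\Omega$ is not a minimizer.

For (ii), let $|\Omega|=|tP|=A$, so that $t\geq t_*$ and $M(\Omega)\geq M(tP)\geq M(t_*P)=\frac12-\omega^2$. By \eqref{e:main},
\[
W(\Omega)^2-\omega^2>\Big(\sqrt{M(\Omega)}-\sqrt{M(t_*P)}\Big)^2\geq\Big(\sqrt{M(tP)}-\sqrt{M(t_*P)}\Big)^2=W(tP)^2-\omega^2.
\]
The value $A=\pi$ is allowed because $|t_*P|\le2\pi M(t_*P)\le\pi$.
\end{proof}

\section{Discussion}\label{s:disc}

We have identified the solutions of \eqref{WAA} for the uniform measure on the disk, for every number of archetypes (Theorem \ref{t:main}). The same shape is optimal under R\'enyi regularization and at any prescribed area of at least $|t_*P|$ (Theorem \ref{t:area}). Several related questions are not addressed here.
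\begin{itemize}
\item Craig et al.\ also ask about the standard Gaussian. We used the constant density of $\mu$ in both Proposition \ref{p:map} and Lemma \ref{l:dual}, and our results say nothing about that case. In view of Remark \ref{r:radial}, one would like to know for which radial measures, and which $k$, the regular $k$-gon is optimal.
\item How small can the prescribed area be in Theorem \ref{t:area}(ii)?
\item Does Theorem \ref{t:main} extend to nonconvex polygons, or to $W_p$ with $p\neq2$?
\item For the uniform measure on the ball in $\R^d$ and $k=d+1$, is the optimal simplex regular?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BH} N. Belili and H. Heinich. Approximation of distributions. \emph{Statist. Probab. Lett.} 76 (2006).

\bibitem{BBF} B. Bogosel, D. Bucur, and I. Fragal\`a. The nonlocal isoperimetric problem for polygons: Hardy--Littlewood and Riesz inequalities. \emph{Math. Ann.} 389 (2024), 1835--1882.

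\bibitem{Caf1} L. A. Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.} 5 (1992), 99--104.

\bibitem{Caf2} L. A. Caffarelli. Boundary regularity of maps with convex potentials. \emph{Comm. Pure Appl. Math.} 45 (1992), 1141--1151.

\bibitem{CGHL} Z. Cheng, C. Gui, Y. Hu, and Q. Li. The P\'olya--Szeg\H o conjecture for convex polygons with many sides. arXiv:2609.18500, 2026.

\bibitem{COWX} K. Craig, B. Osting, D. Wang, and Y. Xu. Wasserstein archetypal analysis. arXiv:2210.14298, 2022.

\bibitem{CMR} J. A. Cuesta-Albertos, C. Matr\'an, and J. Rodr\'iguez-Rodr\'iguez. Approximation to probabilities through uniform laws on convex sets. \emph{J. Theoret. Probab.} 16 (2003).

\bibitem{CB} A. Cutler and L. Breiman. Archetypal analysis. \emph{Technometrics} 36 (1994), 338--347.

\bibitem{Dub} V. N. Dubinin. \emph{Condenser Capacities and Symmetrization in Geometric Function Theory}. Birkh\"auser, 2014.

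\bibitem{FT} L. Fejes T\'oth. \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.

\bibitem{Jor} K. J\"orgens. \"Uber die L\"osungen der Differentialgleichung $rt-s^2=1$. \emph{Math. Ann.} 127 (1954), 130--134.

\bibitem{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.} 13 (1995), 541--559.

\bibitem{OWXZ} B. Osting, D. Wang, Y. Xu, and D. Zosso. Consistency of archetypal analysis. \emph{SIAM J. Math. Data Sci.} 3 (2021), 1--30.

\bibitem{Sch} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition. Cambridge University Press, 2014.

\bibitem{SZ} A. Yu. Solynin and V. A. Zalgaller. An isoperimetric inequality for logarithmic capacity of polygons. \emph{Ann. of Math.} 159 (2004), 277--303.

\bibitem{Wang} H. Wang. The P\'olya--Szeg\H o inequalities for polygons. arXiv:2611.22305, 2026.

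\end{thebibliography}
\end{document}
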